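# EXACT THRESHOLDS FOR PERSONALIZED FEDERATED LEARNING BASED ON TARGET INTERPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm `pFedGT` treats Personalized Federated Learning (PFL) as a game in which each user minimizes a mixture of its own loss and a quadratic model of the global loss. Its existing guarantees require a regularizer that makes every loss strongly convex, whereas its experiments use no regularizer by default. This paper replaces that requirement by necessary and sufficient conditions. For every system of at least four users, we determine exactly which parameters guarantee existence of a Nash equilibrium, uniqueness, convergence under full participation, and convergence under arbitrary partial participation. The convergence regions include unregularized nonconvex problems with many equilibria. We also find the asymptotically sharp region for uniform sampling. Away from one critical curve, we prove an $\mathcal O(1/T)$ rate, a linear rate under a Polyak–Łojasiewicz condition, and robustness to inexact local training.

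## 1 INTRODUCTION

Devices in a federated system hold different data, and a single shared model may serve many of them poorly. PFL therefore trains one model per user while letting the users exchange information through a server.

Anonymous (n.d.), which we call the source paper, proposed to do this by *target interpolation* and introduced `pFedGT`. For $L$-smooth losses, it proves that the resulting game has a unique equilibrium and that the algorithm approaches it linearly, up to local errors. Both theorems assume that the regularization weight satisfies $\rho>\max\{L,\max_iL_{F_i}\}$, where $L_{F_i}$ is a smoothness constant of the $i$-th local problem. Every regularized loss is then strongly convex, and the best-response map is a contraction. The experiments of the source paper use $\rho=0$ by default.

Nonconvex losses can produce several equilibria, so a contraction argument cannot close this gap. We give a different analysis of the same algorithm, together with counterexamples that match it.

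**Contributions**:

- We characterize the parameters that guarantee existence, and those that guarantee uniqueness, of a Nash equilibrium (Theorem 1).
- We characterize the parameters that guarantee convergence under partial and under full participation, including all boundary cases (Theorem 2). The main tool is a Lyapunov function for best responses that are neither monotone nor nonexpansive.
- We find the convergence region for uniform sampling in large systems (Theorem 3).
- We prove rates with inexact local training and no assumption on data heterogeneity (Theorem 4).

## 2 RELATED WORK

### 2.1 Personalized Federated Learning

Hanzely & Richtárik (2020) and T. Dinh et al. (2020) penalize the distance from each personal model to a shared one. The function $\Pi$ below is a weighted version of their objective, although `pFedGT` need not decrease it.

The messages of `pFedGT` resemble those of Finito/MISO, which Latafat et al. (2019) analyze for nonconvex losses through the forward-backward envelope. Our function $P$ has the form of that envelope. Their step size restriction corresponds here to $\mu>L$, where $\mu$ is the curvature of the quadratic model. Two-sided curvature inequalities like Proposition 1 are used by Rotaru et al. (2024) for the difference-of-convex algorithm.

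### 2.2 Game-theoretic approaches

Aggregative games with monotone best responses admit potentials (Dubey et al., 2006; Jensen, 2010; Kukushkin, 2015). The function $P$ is also a vector version of that construction, and our positive results for $\mu\ge L$ adapt these ideas. For $\mu<L$, monotonicity is lost and a single best response can increase $P$.

Lei & Shanbhag (2017) and Xiao & Shanbhag (2026) analyze asynchronous best responses in potential games. Wang et al. (2025) analyze asynchronous gradient play under quasidominance. The multiplayer federated methods of Yoon et al. (2025) and Balani et al. (2026) assume quasi-strong monotonicity, which forces a unique equilibrium. The preprint arXiv:2612.39751 gives slope conditions for aggregative games with scalar actions in continuous time. Our setting has vector actions, discrete rounds, arbitrary sets of simultaneous players, and multiple equilibria.

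## 3 ALGORITHM

### 3.1 Problem formulation

Fix $m\ge4$, $\mu>0$, $\rho\ge0$ and $0<\underline\gamma\le\overline\gamma<1$, and write $n=m-1$ and $\nu=\mu+\rho$. User $i$ has a loss $f_i:\mathbb R^d\to\mathbb R$ and a coefficient $\gamma_i\in[\underline\gamma,\overline\gamma]$, and minimizes

$$G_i(w_i;w_{-i})=\gamma_if_i(w_i)+\frac{1-\gamma_i}{m}\sum_{j=1}^m\Big(f_j(w_j)+\langle\nabla f_j(w_j),w_i-w_j\rangle+\frac\mu2\|w_i-w_j\|^2\Big)+\frac\rho2\|w_i\|^2 .$$

Let $\mathcal E$ be the set of Nash equilibria, that is, of profiles $w$ in which each $w_i$ globally minimizes $G_i(\cdot;w_{-i})$. Let $\Phi(w)=(\nabla_{w_i}G_i(w_i;w_{-i}))_{i}$ and $h_i=f_i+\frac\rho2\|\cdot\|^2$.

### 3.2 The algorithm pFedGT

We study the iteration analyzed in the source paper, whose aggregation step size is $|S^t|/m$. The server holds the average $c^t$ of the messages $c_i^t=\nabla f_i(w_i^t)-\mu w_i^t$. In round $t$, each user $i$ in a set $S^t$ minimizes $G_i(\cdot;w^t_{-i})$, and the others keep their models. Local training is *exact* if it returns a minimizer. In general, we measure its error by

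$$\varepsilon^t=\mathbb E\sum_{i\in S^t}\|\nabla_{w_i}G_i(w_i^{t+1};w_{-i}^t)\|^2<\infty .$$

## 4 ANALYSIS

A differentiable function $\phi$ has *curvature in* $[k_1,k_2]$ if, for all $x$ and $s$,

$$\tfrac{k_1}2\|s\|^2\le\phi(x+s)-\phi(x)-\langle\nabla\phi(x),s\rangle\le\tfrac{k_2}2\|s\|^2 .$$

Its gradient is then $\max\{|k_1|,|k_2|\}$-Lipschitz. Fix $\ell\ge0$ and $L>0$.

**Assumption 1.** Each $f_i$ has curvature in $[-\ell,L]$, and each $h_i$ is coercive.

**Assumption 2.** For some $p_{\min}>0$, each user belongs to $S^t$ with probability at least $p_{\min}$, conditionally on the past.

The smoothness assumption of the source paper is the case $\ell=L$, and coercivity is automatic in its range of $\rho$. An *instance* consists of a dimension, losses satisfying Assumption 1, coefficients $\gamma_i$, and an initial point. We say that `pFedGT` *converges* if, with exact local training, $\operatorname{dist}(w^t,\mathcal E)\to0$ almost surely.

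Two numbers govern the results:

$$\boxed{\ \alpha=\frac{m\,(\ell-\rho)_+}{(1-\overline\gamma)(\mu+\ell)},\qquad \beta=\frac{\omega\,(L-\mu)_+}{L+\rho-\omega(L-\mu)},\qquad\text{where }\ \omega=\frac{(1-\underline\gamma)n}{m}.\ }$$

Here $\alpha$ measures the nonconvexity left after regularization, and $\beta$ measures how far $\mu$ underestimates the curvature. We also use the coercive function

$$\Pi(w,z)=\frac mn\sum_{i=1}^m\Big(\frac{h_i(w_i)}{\nu(1-\gamma_i)}+\frac{\|w_i-z\|^2}{2\gamma_i}\Big),\qquad \Pi^\star=\min\Pi .$$

**Theorem 1.**

(a) Every instance has a Nash equilibrium if and only if $\beta=0$ or $\alpha\le m-1$.

(b) Every instance has exactly one Nash equilibrium if and only if $\rho>\ell$.

(c) If $\alpha\le m-1$, the equilibria are exactly the $w$-components of the stationary points of $\Pi$.

**Theorem 2.**

(a) `pFedGT` converges for every instance and every participation scheme satisfying Assumption 2 if and only if

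$$\textbf{(I)}\ \ \beta=0\ \text{ and }\ \alpha<m-2,\qquad\text{or}\qquad\textbf{(II)}\ \ 0<\beta<1\ \text{ and }\ \alpha+\beta\le1 .$$

Otherwise it fails on a one-dimensional instance with strongly convex local problems and i.i.d. sets $S^t$.

(b) Under full participation, `pFedGT` converges for every instance if and only if

$$\textbf{(III)}\ \ \beta<1\ \text{ and }\ \alpha<m-2 .$$

**Theorem 3.** Let $\mu<L$ and $p\in(0,1]$. Suppose that each round independently draws a uniform subset of $pm\in\mathbb N$ users, and that

$$\textbf{(IV)}\ \ \rho>\overline\gamma\ell-(1-\overline\gamma)\mu\ \text{ and }\ pM<2,\qquad\text{where }\ M=\frac{L+\rho}{\rho+\underline\gamma L+(1-\underline\gamma)\mu}.$$

Then there is $m_0$ such that `pFedGT` converges for every instance with $m\ge m_0$. If the first inequality fails, some instance has no equilibrium. If $pM>2$, then for all large $m$ some instance has $\mathbb E\operatorname{dist}^2(w^t,\mathcal E)\to\infty$.

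**Theorem 4.** Consider case (I), case (II) with $\alpha+\beta<1$, case (III), or case (IV) with $m\ge m_0$, each with its participation scheme. Let $\Delta=\Pi(w^0,-c^0/\nu)-\Pi^\star$. Then

$$\frac1T\sum_{t<T}\mathbb E\|\Phi(w^t)\|^2\le\frac CT\Big(\Delta+\sum_{t<T}\varepsilon^t\Big),\tag{1}$$

where $C$ depends only on $m,\ell,L,\mu,\rho,\underline\gamma,\overline\gamma$ and $p_{\min}$.

Suppose also that the Polyak–Łojasiewicz (PL) condition $\|\nabla\Pi\|^2\ge2\sigma(\Pi-\Pi^\star)$ holds for some $\sigma>0$. Then there are $C'$ and $\vartheta\in(0,1)$, depending on the same parameters and on $\sigma$, such that

$$\mathbb E\operatorname{dist}^2(w^t,\mathcal E)\le C'\Big(\vartheta^t\Delta+\sum_{k<t}\vartheta^{t-1-k}\varepsilon^k\Big).\tag{2}$$

Appendix B contains the proofs.

**Remark 1.** In the range of the source paper we have $\ell=L<\rho$. Hence $\alpha=0$, $\beta<1$, and $\Pi$ is strongly convex. Uniqueness and linear convergence up to local errors are thus special cases of Theorems 1 and 4. Our constants are not optimized, and within that range the source paper's explicit contraction factor may be better.

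**Remark 2.** Take $m=20$, $\gamma_i=0.8$ and $\rho=0$, as in the source paper's CIFAR experiments. By Theorem 2, convergence holds for all coercive $L$-smooth losses exactly when $\mu>41L/9$. For coercive convex $L$-smooth losses it holds for every $\mu>0$. Those experiments also use a larger aggregation step and minibatch messages, which neither analysis covers.

## 5 CONCLUSION

The regularization required by the original analysis of `pFedGT` can be replaced by exact conditions on $\alpha$ and $\beta$. These conditions reveal a discontinuity. Under arbitrary participation, the tolerable nonconvexity $\alpha$ drops from $m-2$ to less than $1$ as soon as $\mu$ falls below $L$. Full participation and uniform sampling in large systems avoid this drop.

## REFERENCES

Anonymous. A game-theoretic approach to personalized federated learning based on target interpolation. Manuscript, n.d.

B. Balani, T. Yoon, N. Loizou. Compressed per-player local methods for multiplayer federated learning: Exact convergence via increment sharing. *arXiv:2611.08686*, 2026.

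Continuous best-response dynamics in concave games. *arXiv:2612.39751*, 2026.

P. Dubey, O. Haimanko, A. Zapechelnyuk. Strategic complements and substitutes, and potential games. *Games and Economic Behavior*, 54:77–94, 2006.

F. Hanzely, P. Richtárik. Federated learning of a mixture of global and local models. *arXiv:2002.05516*, 2020.

M. Jensen. Aggregative games and best-reply potentials. *Economic Theory*, 43:45–66, 2010.

H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *ECML PKDD*, 2016.

N. Kukushkin. Cournot tâtonnement in aggregative games with monotone best responses. MPRA Paper 66976, 2015.

P. Latafat, A. Themelis, P. Patrinos. Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems. *arXiv:1906.10053*, 2019.

J. Lei, U. Shanbhag. Asynchronous schemes for stochastic and misspecified potential games and nonconvex optimization. *arXiv:1711.03963*, 2017.

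Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

T. Rotaru, P. Patrinos, F. Glineur. Improved convergence rates for the difference-of-convex algorithm. *arXiv:2403.16864*, 2024.

C. T. Dinh, N. Tran, T. D. Nguyen. Personalized federated learning with Moreau envelopes. In *NeurIPS*, 2020.

Z. Wang, X. Yi, M. Zavlanos, K. Johansson. First- and zeroth-order learning in asynchronous games. *arXiv:2508.09111*, 2025.

Z. Xiao, U. Shanbhag. Equilibrium invariance, proximality, and surrogation: Moreau-smoothed best-response pathways in stochastic nonsmooth games. *arXiv:2603.00934*, 2026.

T. Yoon, S. Choudhury, N. Loizou. Multiplayer federated learning: Reaching equilibrium with less communication. In *NeurIPS*, 2025.

# APPENDIX

Part A rewrites the game in terms of its messages. Part B proves the theorems.

## A DERIVATION OF LOCAL GRADIENTS

Let $W=(\mathbf 1\mathbf 1^\top-I)/n\in\mathbb R^{m\times m}$, acting blockwise on $(\mathbb R^d)^m$. Its eigenvalues are $1$ and $-1/n$, so

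$$nW^2=(n-1)W+I.\tag{3}$$

Put $\omega_i=(1-\gamma_i)n/m$. To each profile $w$ we attach

$$g_i=\frac{\nabla h_i(w_i)}\nu,\quad u_i=w_i-g_i=-\frac{c_i}\nu,\quad x_i=u_i+\frac{g_i}{\omega_i},\quad \bar u=\frac1m\sum_iu_i,\quad r=Wu-x .$$

Expanding the definition of $G_i$ gives, up to a term independent of $y$,

$$G_i(y;w_{-i})=(1-\omega_i)h_i(y)+\frac{\nu\omega_i}2\|y-(Wu)_i\|^2 .\tag{4}$$

This function has curvature at least $\rho-\ell+\omega_i(\mu+\ell)$. It is therefore convex if $\alpha\le n$, and strongly convex if $\alpha<n$. Since $(Wu)_i-u_i=\frac mn(\bar u-u_i)$, we obtain

$$\Phi_i(w)/\nu=-\omega_ir_i=\gamma_ig_i+(1-\gamma_i)(w_i-\bar u).\tag{5}$$

Together with $\sum_i(w_i-\bar u-g_i)=0$, this yields

$$\nabla_{w_i}\Pi(w,\bar u)=-\frac{r_i}{\gamma_i},\qquad\nabla_z\Pi(w,\bar u)=\sum_i\frac{1-\gamma_i}{\gamma_i}r_i .\tag{6}$$

Thus $r=0$ implies $\nabla\Pi(w,\bar u)=0$. Conversely, suppose that $\nabla\Pi(w,z)=0$. The equation for $w_i$ gives $u_i-z=(w_i-z)/\gamma_i$. The equation for $z$ then gives $z=\bar u$, and so $r=0$.

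## B COMPLETE PROOF OF THE RESULTS

Throughout, $C$ denotes a positive constant that depends only on the parameters listed in Theorem 4 and may change from line to line. We begin with two standard facts.

**Proposition 1.** Let $\psi$ have curvature in $[-b,a]$, where $0\le b<a$. Put

$$v=\nabla\psi(x+s)-\nabla\psi(x),\quad D=\psi(x+s)-\psi(x)-\langle\nabla\psi(x),s\rangle,\quad K=\langle v+bs,as-v\rangle.$$

Then $K\ge0$ and

$$2D\ge\frac{\|v\|^2-ab\|s\|^2}{a-b}+\frac{2b}{a^2-b^2}K .$$

*Proof:* The function $\psi+\frac b2\|\cdot\|^2$ is convex and $(a+b)$-smooth. By Nesterov (2004, Theorem 2.1.5), both $\langle v+bs,s\rangle$ and $2D+b\|s\|^2$ are at least $\|v+bs\|^2/(a+b)$. These inequalities say that $K\ge0$ and $2D\ge\langle s,v\rangle-K/(a+b)$. Now substitute $(a-b)\langle s,v\rangle=K+\|v\|^2-ab\|s\|^2$. ■

**Proposition 2** (Karimi et al., 2016, Theorem 2). Let $\phi$ have a Lipschitz gradient, attain its minimum, and satisfy the PL condition with constant $\sigma$. Then $\phi-\min\phi\ge\frac\sigma2\operatorname{dist}^2(\cdot,\arg\min\phi)$.

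To describe best responses, define

$$\psi_i(x)=\frac{\|x\|^2}2-\min_y\Big\{\frac{h_i(y)}{\nu\omega_i}+\frac{\|y-x\|^2}{2(1-\omega_i)}\Big\},\qquad\tau_i(\kappa)=\frac{\omega_i(\mu-\kappa)}{\kappa+\rho+\omega_i(\mu-\kappa)} .$$

By (4), the minimizers at $x=(Wu)_i$ are the best responses of user $i$. Let $\mathcal W_i$ be the set of points $w_i$ that are minimizers for some $x$. The first-order condition forces $x=x_i$, so $\mathcal W_i$ is closed. It contains every minimizer of $h_i$.

**Lemma 1.** If $w_i\in\mathcal W_i$, then for all $s$,

$$\psi_i(x_i+s)-\psi_i(x_i)-\langle u_i,s\rangle\ge\tfrac12\tau_i(L)\|s\|^2 .\tag{7}$$

If $\alpha<n$, then $\mathcal W_i=\mathbb R^d$, $u_i=\nabla\psi_i(x_i)$, and $\psi_i$ has curvature in $[-\beta,a_0]$, where $a_0=n/(n-\alpha)$.

*Proof:* In the definition of $\psi_i$, replace $h_i$ by the quadratic that is tangent to it at $w_i$ and has Hessian $(\kappa+\rho)I$. If the denominator of $\tau_i(\kappa)$ is positive, the result is a quadratic in $x$ with Hessian $\tau_i(\kappa)I$. Its value at $x_i$ is $\psi_i(x_i)$, and its gradient there is $x_i-g_i/\omega_i=u_i$. For $\kappa=L$ it lies below $\psi_i$, which proves (7).

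If $\alpha<n$, the minimization is strongly convex, so every $w_i$ is the minimizer at $x_i$. The choice $\kappa=-\ell$ is then allowed and gives a quadratic above $\psi_i$. Finally, $\tau_i(L)\ge-\beta$ and $1/\tau_i(-\ell)\ge1-\alpha/n$. ■

Next, let $F(z)=\min_w\Pi(w,z)$ and

$$P(w)=\sum_i\frac1{\omega_i}\Big(\frac{h_i(w_i)}\nu-\frac{\|g_i\|^2}2\Big)+\frac m{2n}\sum_i\|u_i-\bar u\|^2 .$$

**Lemma 2.**

(a) $P(w)=\Pi(w,\bar u)-\sum_i\frac{\omega_i}{2\gamma_i}\|r_i\|^2\ge F(\bar u)-\frac{n\beta}{2(n-\beta)}\|r\|^2$.

(b) If $\alpha<m$, then $C^{-1}\|r\|^2\le\Pi(w,\bar u)-F(\bar u)\le C\|r\|^2$.

(c) For $w,w'\in\prod_i\mathcal W_i$, put $s=x'-x$, $v=u'-u$ and $D_i=\psi_i(x_i')-\psi_i(x_i)-\langle u_i,s_i\rangle$. Then

$$P(w')-P(w)=\langle s-r,v\rangle-\sum_iD_i-\tfrac12\langle v,Wv\rangle .\tag{8}$$

*Proof:* The equality in (a) follows from (5) and the identity

$$\frac{\|y\|^2}\gamma+\frac{\|g\|^2}{1-\gamma}-\|y-g\|^2=\frac{\|\gamma g+(1-\gamma)y\|^2}{\gamma(1-\gamma)},$$

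applied with $y=w_i-\bar u$. Let $k=(L-\mu)/\nu>-1$. The curvature of $\Pi$ in $w_i$ is at most $(1+\gamma_ik)/(\omega_i\gamma_i)$. A gradient step in each block, together with (6), gives

$$F(\bar u)\le\Pi(w,\bar u)-\sum_i\frac{\omega_i\|r_i\|^2}{2\gamma_i(1+\gamma_ik)} .$$

This is the lower bound in (b). It also gives

$$P\ge F(\bar u)-\frac12\sum_i\frac{\omega_ik}{1+\gamma_ik}\|r_i\|^2.$$

The fraction in this sum equals $n\beta_i/(n-\beta_i)$, where $\beta_i=-\tau_i(L)\le\beta<n$. This proves (a).

The condition $\alpha<m$ is equivalent to $\rho>\overline\gamma\ell-(1-\overline\gamma)\mu$ and makes $\Pi(\cdot,z)$ strongly convex. The upper bound in (b) then follows from (6).

For (c), evaluating $\psi_i(x_i)$ at its minimizer $w_i$ shows that

$$P=\sum_i\big(\langle x_i,u_i\rangle-\psi_i(x_i)\big)-\tfrac12\langle u,Wu\rangle.$$

Subtracting the two values gives (8). ■

In an exact round $w\mapsto w^+$ with active set $S$, we have $s_i=r_i$ on $S$ and $s_i=v_i=0$ elsewhere. Hence

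$$2P(w^+)-2P(w)=-2\sum_{i\in S}D_i-\langle v,Wv\rangle,\qquad r_i^+=\mathbf 1_{\{i\notin S\}}r_i+(Wv)_i .\tag{9}$$

Write $\mathbb E_t$ for expectation given the past. If every user is active with probability at least $p$, then Young's inequality and $\|W\|=1$ give

$$\mathbb E_t\|r^+\|^2\le(1-\tfrac p2)\|r\|^2+\tfrac3p\,\mathbb E_t\|v\|^2 .\tag{10}$$

**Lemma 3.** Let $\alpha<n$. Suppose that a function $V$ satisfies:

- **(V1)** $C^{-1}\|r\|^2\le V(w)-F(\bar u)\le C\|r\|^2$;
- **(V2)** $\mathbb E_tV(w^+)\le V(w)-C^{-1}\|r\|^2$ in every exact round;
- **(V3)** $V(w')\le V(w)+C(\|r\|+\|s\|)\|s\|$ for all $w,w'$, where $s=x'-x$.

Then `pFedGT` converges, (1) holds, and (2) holds under the PL condition.

*Proof:* By (V1) and Lemma 2(b), the quantities $V(w)-\Pi^\star$ and $\Pi(w,\bar u)-\Pi^\star$ are within constant factors of each other.

With exact training, $V(w^t)-\Pi^\star$ is a nonnegative supermartingale and $\sum_t\mathbb E\|r^t\|^2<\infty$. Almost surely, therefore, $r^t\to0$ and $\Pi(w^t,\bar u^t)$ is bounded. By coercivity, $(w^t)$ is bounded. Its limit points have $r=0$, and they are equilibria because the local problems are convex.

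With inexact training, compare $w^{t+1}$ with the exact update $w^+$ of $w^t$ on the same active set. By (4),

$$x_i^{t+1}-x_i^+=\frac{\nabla_{w_i}G_i(w_i^{t+1};w_{-i}^t)}{\nu\omega_i}\quad(i\in S^t),$$

and the other blocks agree. Lemma 1 and (9) give $\|r^+\|\le C\|r^t\|$. Thus (V2), (V3) and Young's inequality yield

$$\mathbb EV(w^{t+1})\le\mathbb EV(w^t)-C^{-1}\mathbb E\|r^t\|^2+C\varepsilon^t .$$

Summing over $t$ and using (5) proves (1).

Under the PL condition, (6) gives $V-\Pi^\star\le C\|r\|^2/\sigma$. The last display then becomes a linear recursion for $\mathbb EV(w^t)-\Pi^\star$. Minimizers of $\Pi$ yield equilibria by Appendix A, so Proposition 2 gives (2). ■

**Losses for the counterexamples.** For $\kappa\in[-\ell,L]$, let $\phi_\kappa$ be the even $C^1$ function on $\mathbb R$ that equals $\kappa y^2/2$ on $[-1,1]$ and has second derivative $L$ outside. It satisfies Assumption 1. If the denominator of $\tau_i(\kappa)$ is positive, its local problem is strongly convex. The map $\psi_i'$ is then odd, continuous and piecewise affine, with slope $\tau_i(\kappa)$ near $0$ and slope $\tau_i(L)$ elsewhere.

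By continuity in $\kappa$, the following slopes near $0$ are attainable:

- every $-b$ with $0<b\le\beta$, using $\gamma_i=\underline\gamma$ and $\kappa\in(\mu,L]$;
- every $n/(n-\alpha')$ with $0<\alpha'\le\alpha$ and $\alpha'<n$, using $\gamma_i=\overline\gamma$ and $\kappa\in[-\ell,-\rho)$.

In the first case we use the pure quadratic $\kappa y^2/2$ instead, so that $\psi_i'(x)=-bx$ everywhere.

### B.1 Proof of Theorem 1

If $\alpha\le n$, the local problems are convex, so $w\in\mathcal E$ if and only if $r=0$. Appendix A then proves (c), and a minimizer of $\Pi$ yields an equilibrium.

**Existence when $\beta=0$.** First let $\mu>L$. Since $\|\nabla h_i\|^2\le2(L+\rho)(h_i-\min h_i)$ and $L+\rho<\nu$, the function $P$ is coercive. Let $w$ minimize it on $\prod_i\mathcal W_i$, and let a single user $i$ move to a best response. The diagonal of $W$ is zero, so (7) and (9) give

$$0\le-D_i\le-\tfrac12\tau_i(L)\|r_i\|^2.$$

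As $\tau_i(L)>0$, we get $r_i=0$. Thus $w_i$ is a minimizer at $x_i=(Wu)_i$ for every $i$, which means that $w\in\mathcal E$.

This equilibrium satisfies $\Pi(w,\bar u)=P(w)\le P(w^\circ)$, where $w_i^\circ$ minimizes $h_i$. The right side stays bounded as $\mu\downarrow L$, so these equilibria stay bounded. By continuity of $G_i$, any limit point is an equilibrium for $\mu=L$.

**Nonexistence when $\beta>0$ and $\alpha>n$.** Take all $\gamma_i=\overline\gamma$ and $f_1=\phi_{-\ell}$. For $j\ge2$, take $f_j(y)=\kappa y^2/2$, with $\kappa\in(\mu,L]$ so close to $\mu$ that $b=-\tau_j(\kappa)\in(0,1]$.

At an equilibrium, $x=Wu$ and $u_j=-bx_j$ for $j\ge2$. Summing over $j\ge2$ gives $nx_1=-b(u_1+(n-1)x_1)$. Therefore

$$w_1=(1-\omega_1)u_1+\omega_1x_1=-\big[(1-\omega_1)(n/b+n-1)-\omega_1\big]x_1 .$$

The bracket is positive because $\omega_1<n/m$. On the other hand, $h_1$ is even, so comparing $w_1$ with $-w_1$ in (4) gives $w_1x_1\ge0$. Hence $w_1=x_1=0$. But $G_1$ has second derivative $\omega_1(\mu+\ell)(1-\alpha/n)<0$ at $0$, a contradiction.

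**Uniqueness.** If $\rho>\ell$, then $\alpha=0$ and $\Pi$ is strongly convex, so (c) gives exactly one equilibrium. If $\rho\le\ell$, take every $f_i=\phi_{-\rho}$. Each $h_i$ is then minimal on all of $[-1,1]$, and every profile $y\mathbf 1$ with $|y|\le1$ is an equilibrium. ■

### B.2 Proof of Theorem 2: sufficiency

In cases (I)–(III) we have $\alpha<n-1$, so Lemma 1 applies with $a_0<n$. Let $R\in\mathbb R^m$ have entries $R_i=\|r_i\|$, and write $Q[R]=R^\top QR$. In each case we take

$$V=P+\tfrac12Q[R]$$

for a symmetric matrix $Q$ with nonnegative entries and constant diagonal $q$.

By Lemma 2, (V1) holds whenever $q>n\beta/(n-\beta)$. Condition (V3) follows from (8) and the bounds $\|v\|\le C\|s\|$, $|D_i|\le C\|s_i\|^2$ and $\|r'-r\|\le C\|s\|$. It remains to choose $Q$ and prove (V2).

We use one consequence of Proposition 1. Let $0<b<a$ and $\theta=\max\{a_0/a,\beta/b\}\le1$. Applying the proposition on $[-\theta b,\theta a]$ gives, for $i\in S$,

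$$E_i:=2D_i-\frac{\|v_i\|^2-ab\|r_i\|^2}{a-b}\ge(1-\theta)\frac{ab}{a-b}\|r_i\|^2 .\tag{11}$$

**Case (I).** Proposition 1 on $[0,a_0]$ gives $2D_i\ge\|v_i\|^2/a_0$. Since $W\succeq-I/n$, (9) shows that $P$ decreases by at least $\frac\eta2\|v\|^2$, where $\eta=1/a_0-1/n>0$. By (10), the choice $Q=\frac13\eta p_{\min}I$ satisfies (V2). It satisfies (V1) because $\beta=0$.

**Case (III).** Take $(a,b)=(n,1)$, so that $\theta<1$, and let $Q=\frac n{n-1}I$. Condition (V1) holds because $\beta<1$. Here $r^+=Wv$, so (3) and (9) give

$$2V(w^+)-2V(w)=-\sum_iE_i.$$

Now (11) gives (V2).

**Case (II).** Take

$$b=\frac{\beta+1-\alpha}2,\qquad a=\frac n{n-1+b},\qquad Q=\frac a{a-b}\big(\mathbf 1\mathbf 1^\top-(1-b)I\big).$$

Then $0<b<1<a<n$ and $\theta\le1$, with $\theta<1$ if $\alpha+\beta<1$. The off-diagonal entries of $Q$ exceed $1$. Its diagonal is $q=\frac{ab}{a-b}>\frac{nb}{n-b}\ge\frac{n\beta}{n-\beta}$, so (V1) holds. Direct multiplication gives $Q(W-I/a)=I$, and hence

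$$QW=I+Q/a,\qquad WQW=W+I/a+Q/a^2 .\tag{12}$$

Fix an exact round with any active set $S$. Let $R^0$ be $R$ with its entries in $S$ set to zero, and define

$$\delta_i=\|v_i\|,\qquad y=W\delta,\qquad y_k'=\|(Wv)_k\|,\qquad\hat R=R^0+y,\qquad\tilde R=R^0+\delta/a .$$

Entrywise, we have $y'\le y$ and $R^+\le R^0+y'\le\hat R$. We also have $\tilde R\le R$, because $\nabla\psi_i$ is $a$-Lipschitz. The vectors $R^0$ and $\delta$ have disjoint supports, so (12) gives

$$Q[\hat R]=Q[\tilde R]+\delta^\top W\delta+\|\delta\|^2/a .\tag{13}$$

The term $\delta^\top W\delta$ here can exceed the term $\langle v,Wv\rangle$ in (9). We show that the excess

$$\Gamma=\delta^\top W\delta-\langle v,Wv\rangle\ge0$$

is covered by the slack in $R^+\le\hat R$. By (3),

$$\sum_k\big(y_k^2-(y_k')^2\big)=\frac{n-1}n\Gamma,\qquad\sum_{l\ne k}y_l=(n-1)y_k+\delta_k,\qquad\sum_{l\ne k}(Wv)_l=(n-1)(Wv)_k+v_k .$$

The last identity gives $\sum_{l\ne k}y_l'\ge(n-1)y_k'-\delta_k$. Adding the middle one, we get $\sum_{l\ne k}(y_l+y_l')\ge(n-1)(y_k+y_k')$. Therefore

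$$\begin{aligned}Q[\hat R]-Q[R^+]&\ge Q[y]-Q[y']=(y-y')^\top Q(y+y')\\&\ge\sum_k(y_k-y_k')\sum_{l\ne k}(y_l+y_l')\ge\frac{(n-1)^2}n\Gamma\ge\frac43\Gamma,\end{aligned}\tag{14}$$

where the last step uses $n\ge3$.

Combining (9) and (13) gives

$$2V(w^+)-2V(w)=-2\sum_{i\in S}D_i+\frac{\|\delta\|^2}a-\big(Q[R]-Q[\tilde R]\big)+\Gamma-\big(Q[\hat R]-Q[R^+]\big).$$

The diagonal part of $Q[R]-Q[\tilde R]$ is $q\sum_{i\in S}(R_i^2-\delta_i^2/a^2)$, and $1/a+q/a^2=1/(a-b)$. With (14), we conclude that

$$2V(w)-2V(w^+)\ge\sum_{i\in S}E_i+\sum_{i\ne j}(R_iR_j-\tilde R_i\tilde R_j)+\frac14\big(Q[\hat R]-Q[R^+]\big).\tag{15}$$

All three terms are nonnegative. If $\alpha+\beta<1$, then (11) and Assumption 2 give (V2). Lemma 3 now proves convergence in all the cases treated so far.

**The critical curve $\alpha+\beta=1$.** By (15), $V$ still never increases. So (V1) bounds $N^t=\sum_iR_i^t$ by a deterministic constant $B$. The iterates are bounded as in Lemma 3, and it suffices to show that $N^t\to0$ almost surely.

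Put $K_i=\langle v_i+br_i,ar_i-v_i\rangle$. Call a triple $(r,v,S)$ *admissible* if $K_i\ge0$ on $S$ and $v_i=0$ elsewhere, and define its successor $r^+$ by (9). The condition $K_i\ge0$ places $v_i$ in the ball with center $\frac{a-b}2r_i$ and radius $\frac{a+b}2R_i$. Hence $\delta_i\le aR_i$, and $K_i=0$ implies $\delta_i\ge bR_i$.

Let $H(r,v,S)$ be the right side of (15) with $E_i$ replaced by $\frac{2b}{a^2-b^2}K_i$. It is continuous and nonnegative on admissible triples. By Proposition 1, every exact round is admissible and decreases $2V$ by at least $H$. If $H=0$, then:

- $R^+=R^0+W\delta$;
- $\delta_i\ge bR_i$ on $S$;
- $\delta_i=aR_i$ on $S$, provided that $R$ has at least two nonzero entries.

Consider a run of successive admissible triples with $H=0$ throughout. Nothing changes until a user with $R_i>0$ is active. That round multiplies $N$ by at least $b$ and leaves at least two nonzero entries. From then on, at least two entries stay nonzero, inactive entries do not decrease, and

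$$N^+=N+(a-1)\sum_{i\in S}R_i.$$

Call a block of rounds a *sweep* if every user is active in it at least once. Each later sweep thus multiplies $N$ by at least $a$.

Fix $\epsilon>0$, and choose $k$ with $ba^{k-1}\epsilon>B$. By Assumption 2, there is $J$ such that, given any past, the next $J$ rounds contain $k$ successive sweeps with probability at least $\frac12$.

Consider the admissible runs of length $J$ that contain $k$ successive sweeps, start with $N\ge\epsilon$, and keep $N\le B$. They form a compact set, and none of them has $H=0$ throughout. So $\sum H\ge\eta_\epsilon>0$ on all of them. It follows that

$$\mathbb E\big[V(w^t)-V(w^{t+J})\big]\ge\tfrac14\eta_\epsilon\Pr(N^t\ge\epsilon).$$

The left side is summable in $t$. The Borel–Cantelli lemma gives $N^t\to0$ almost surely. ■

### B.3 Proof of Theorem 2: necessity

The residual $r$ is Lipschitz in $w$ and vanishes on $\mathcal E$. It therefore suffices to find instances with $r^t\not\to0$.

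**If $\beta\ge1$.** Give every user slope $-1$, use full participation, and start from $x^0=\mathbf 1$. Then $x^{t+1}=Wu^t=-x^t$, so $r^t=-2x^t\not\to0$.

**If $\alpha\ge n-1$.** Give every user slope $n$ near $0$, use full participation, and start from $x^0=(\epsilon,-\epsilon,0,\dots,0)$ with $\epsilon>0$ small. Then $x^{t+1}=nWx^t=-x^t$, and again $r^t\not\to0$.

These two examples prove necessity in (b). For (a), one case remains.

**If $0<\beta<1$ and $\alpha+\beta>1$.** Choose $\alpha'\in(1-\beta,\min\{\alpha,1\})$ and $b\in(1-\alpha',\beta)$, and put

$$a=\frac n{n-\alpha'},\qquad\chi=\frac{n-1}{n-\alpha'}<1,\qquad\Lambda=\frac b{1-\alpha'}>1 .$$

Give user 1 the linear response with slope $-b$. Give the other users a common response $\psi'$ with slope $a$ near $0$. Its outer slope lies in $[-\beta,0)$.

Independently in each round, let $S^t=\{1\}$ with probability $\pi\in(0,1)$, and $S^t=\{2,\dots,m\}$ otherwise. Start users $2,\dots,m$ from a common model with a small message $y_0$, and start user 1 from $u_1=-by_0$. Users $2,\dots,m$ then always share a message $y$, and the two kinds of round act by

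$$u_1\leftarrow-by,\qquad y\leftarrow\psi'\Big(\frac{u_1+(n-1)y}n\Big).$$

Let $y_k$ be the value of $y$ at the $k$-th activation of user 1. Then $y_{k+1}=\Xi_{J_k}(y_k)$, where the numbers $J_k$ of intervening rounds are i.i.d. with $\Pr(J_k=j)=\pi(1-\pi)^j$. Each $\Xi_j$ is piecewise affine with finitely many pieces. Solving the linear recursion near $0$ gives

$$\Xi_j(y)=\xi_jy,\qquad\xi_j=(1+\Lambda)\chi^j-\Lambda .$$

Since $|\xi_j|\le\Lambda$, this formula holds on a neighborhood of $0$ that does not depend on $j$.

Every slope of every $\Xi_j$ has the form $A-bA'$ with $A\ne0$, where $(A,A')$ ranges over a countable set independent of $b$. We may therefore choose $b$ so that no slope vanishes. Each $\Xi_j$ then has finite fibers, so only countably many values $y_0$ can ever be mapped to $0$. Choose $y_0$ outside this set.

The sequence $\log|\xi_j|$ is bounded and tends to $\log\Lambda>0$. For small $\pi$, we thus have $\mathbb E\log|\xi_{J_k}|>0$. On the event $y_k\to0$, the increments of $\log|y_k|$ eventually equal $\log|\xi_{J_k}|$. By the strong law of large numbers, this event has probability zero.

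Finally, $r^t\to0$ would imply $y_k-\psi'\big(\frac{n-1-b}ny_k\big)\to0$. Since $|\psi'(x)|\le a|x|$, this difference has modulus at least $(1-\chi)|y_k|$. Hence $r^t\not\to0$ almost surely. ■

### B.4 Proof of Theorem 3

In this proof, constants do not depend on $m$. The first inequality in (IV) says that $\alpha/m<1$, and this ratio is independent of $m$. For large $m$, we thus have $\alpha<n$, and the maps $\nabla\psi_i$ are $C$-Lipschitz by Lemma 1.

The function $\Pi(\cdot,z)$ is strongly convex uniformly in $m$. Let $\hat w(z)$ be its minimizer, with associated quantities $\hat g_i(z)$ and $\hat u_i(z)$. Each $\hat u_i$ is $C$-Lipschitz. The first-order condition reads $\hat g_i=(1-\gamma_i)(z-\hat u_i)$, and it gives

$$\hat u_i(z)=\nabla\psi_i\Big(\frac{mz-\hat u_i(z)}n\Big),\qquad\nabla F(z)=\frac mn\sum_i\big(z-\hat u_i(z)\big).\tag{16}$$

Replacing each $h_i$ by its upper quadratic model, as in Lemma 1, shows that $F$ has curvature at most $m^2M/n$.

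Put $e_i=\hat u_i(\bar u)-u_i$ and $\bar e=\frac1m\sum_ie_i$, so that $\nabla F(\bar u)=-\frac{m^2}n\bar e$. An active user sends $u_i^+=\nabla\psi_i((m\bar u-u_i)/n)$. Comparing this with (16) gives

$$v_i=e_i+\zeta_i,\qquad\|\zeta_i\|\le C\|e_i\|/m\qquad(i\in S).$$

The sum $\sum_{i\in S}e_i$ has mean $pm\bar e$ and variance at most $\|e\|^2$. Therefore

$$\bar u^+-\bar u=p\bar e+\eta,\qquad\mathbb E_t\|\eta\|^2\le C\|e\|^2/m^2 .$$

The curvature bound, the inequality $pM<2$ and Young's inequality now give

$$\mathbb E_tF(\bar u^+)\le F(\bar u)-C^{-1}m\|\bar e\|^2+\frac Cm\|e\|^2 .\tag{17}$$

Moreover, $e_i^+=\hat u_i(\bar u^+)-\hat u_i(\bar u)+\mathbf 1_{\{i\notin S\}}e_i-\mathbf 1_{\{i\in S\}}\zeta_i$. For large $m$, it follows that

$$\begin{aligned}\mathbb E_t\|e^+\|^2&\le(1+\tfrac p2)\big(1-p+\tfrac C{m^2}\big)\|e\|^2+Cm\,\mathbb E_t\|\bar u^+-\bar u\|^2\\&\le(1-\tfrac p4)\|e\|^2+Cm\|\bar e\|^2 .\end{aligned}\tag{18}$$

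Take $V=F(\bar u)+\epsilon\|e\|^2+\epsilon^2\|r\|^2$. Since $\|v\|\le C\|e\|$, inequalities (10), (17) and (18) yield

$$\mathbb E_tV(w^+)-V(w)\le-(C^{-1}-C\epsilon)m\|\bar e\|^2-\Big(\frac{\epsilon p}4-C\epsilon^2-\frac Cm\Big)\|e\|^2-\frac{\epsilon^2p}2\|r\|^2 .$$

Choosing first $\epsilon$ small and then $m_0$ large gives (V2).

Strong convexity and (6) give $\|e\|\le C\|w-\hat w(\bar u)\|\le C\|r\|$, which proves (V1). Condition (V3) follows from the curvature bound on $F$ and the estimates

$$\|\nabla F(\bar u)\|\le C\sqrt m\,\|r\|,\qquad\sqrt m\,\|\bar u'-\bar u\|+\|e'-e\|+\|r'-r\|\le C\|s\| .$$

Lemma 3 now proves convergence.

If the first inequality in (IV) fails, then $\alpha\ge m$ and $\beta>0$, so Theorem 1 gives an instance with no equilibrium.

If $pM>2$, take all $f_i(y)=Ly^2/2$ and $\gamma_i=\underline\gamma$, with $\bar u^0\ne0$. Then $\mathcal E=\{0\}$ and

$$\mathbb E\bar u^{t+1}=\big(1-p(1+\beta)\big)\mathbb E\bar u^t.$$

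Since $1+\beta\to M$ as $m\to\infty$, this mean diverges for large $m$, and so does $\mathbb E\|w^t\|^2$. ■

### B.5 Proof of Theorem 4

Sections B.2 and B.4 construct a function satisfying (V1)–(V3) in each of the stated cases. Lemma 3 gives (1) and (2). ■
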